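# Topological Linear System Identification Tolerates Five Marginal Modes but Not Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel, Sutter and Kuhn showed that the topological class of an invertible, asymptotically stable linear system can be learned from one trajectory. We determine how far this extends among Lyapunov stable systems driven by i.i.d. light-tailed noise with a density. If at most five eigenvalues lie on the unit circle, the class can be estimated in a natural metric, and the equivalence of two systems can be tested, at every moderate deviation speed. If six are allowed, no estimator is consistent at all systems in any measurable metric on the classes, and no test is consistent at all pairs. The failures can be confined to a thin set, but the threshold also appears in finite samples. Consider orthogonal systems with Gaussian noise whose modes have periods at most $N$. Detecting a change of class that moves the spectrum by a unit distance has minimax error exponent of order $1$ up to dimension five and of order $N^{-2}$ from dimension six on. The lower bounds build on the nonlinear similarities of Cappell, Shaneson, Steinberger and West.

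## I. Introduction

Let states $x_0,\dots,x_T\in\mathbb R^n$ be generated by

$$x_{t+1}=\theta x_t+w_t,\tag{1}$$

where $\theta$ is unknown and $w_t$ is noise. The least squares estimator is

$$\widehat\theta_T=\Big(\sum_{t<T}x_{t+1}x_t^{\mathsf T}\Big)V_T^{-1},\qquad V_T=\sum_{t<T}x_tx_t^{\mathsf T},\tag{2}$$

with a pseudoinverse if $V_T$ is singular. Two matrices are *topologically equivalent*, written $\theta\overset t\sim\theta'$, if $\varphi\circ\theta=\theta'\circ\varphi$ for some homeomorphism $\varphi$. For invertible, asymptotically stable $\theta$, Jongeneel, Sutter and Kuhn [1] prove that a stabilized version of (2) misses the class of $\theta$ with probability at most $e^{-ra_T+o(a_T)}$. Here $r>0$, and $a_T$ is any speed with $1\ll a_T\ll T$.

Asymptotic stability excludes integrators and undamped oscillators. We call eigenvalues on the unit circle, counted with multiplicity, *marginal modes*. They do not hinder the estimation of $\theta$. Indeed, for orthogonal $\theta$ the error of (2) is of order $1/T$ instead of $1/\sqrt T$. We ask how many marginal modes topological identification can tolerate.

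Marginal modes produce a continuum of classes, so exact recovery must be relaxed. We study two relaxations. The first is to estimate the class consistently in *some* metric, which the statistician may choose. The second is to decide from one trajectory of each of two systems whether they are equivalent, that is, to detect a bifurcation.

**Related work.** Least squares with marginal modes is analyzed in [2]–[4], and sharper parameter error bounds for stable systems appear in [5]. Such bounds settle the topological class only where it is locally constant. Numerical tests of conjugacy between time series are proposed in [6].

Kuiper and Robbin [7] reduced the topological classification of linear maps to the periodic case. Periodic maps that are topologically but not linearly equivalent were found by Cappell and Shaneson [8]. Such *nonlinear similarities* exist in dimension six [9] and not below [10]; see also [11]. We use these theorems as inputs, and the number six comes from them. We know of no earlier work on their statistical consequences.

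Topological obstructions to consistent inference go back to Le Cam and Schwartz [12] and Dembo and Peres [13], and our category argument follows theirs. Proposition III.5 adapts Cover's test for the rationality of a mean [14].

**Contributions.** For Lyapunov stable systems under Assumption II.4 we prove the following.

- With six marginal modes allowed, neither task has a solution that is consistent everywhere, even if the noise law is known (Theorem III.2). The key step shows that nonlinear similarities are countable and dense in a perfect set of pairs with well-separated spectra.
- With at most five, both tasks can be solved at every speed $a_T\ll T$, singular matrices included. Speed $T$ is unattainable under Gaussian noise (Theorem III.3).
- For periodic orthogonal systems with Gaussian noise and a unit spectral separation, we determine the minimax error exponent up to dimension-dependent constants. It changes order between dimensions five and six (Theorem III.4).

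**Notation.** A matrix is *Lyapunov stable* if $\sup_k\|\theta^k\|<\infty$. For $0\le m\le n$, the set $\Theta_m$ consists of the Lyapunov stable $n\times n$ matrices with at most $m$ marginal modes. Thus $\Theta_0$ is the set $\Theta$ of [1], and $\Theta_n$ contains the orthogonal group $\mathsf O(n)$. Linear similarity is denoted by $\cong$. We compare spectra through

$$d(\theta,\theta')=\min_\pi\sum_i|\lambda_i(\theta)-\lambda_{\pi(i)}(\theta')|\ \ge\ |\operatorname{tr}\theta-\operatorname{tr}\theta'|,$$

where $\pi$ ranges over permutations. We write $1\ll a_T\ll T$ if $a_T\to\infty$ and $a_T/T\to0$.

## II. Preliminaries

The topological tools are collected in §II-A and the statistical ones in §II-B.

### A. Topological equivalence of Lyapunov stable systems

We rely on three published results.

**Theorem II.1 (Known classification results).**

1. [7] *Two asymptotically stable matrices are topologically equivalent if and only if their nilpotent parts are similar and their invertible parts have the same dimension and the same sign of the determinant.*
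2. [10] *Topologically equivalent real matrices of finite order and size at most five are similar.*
3. [9] *For every $r\ge4$ there are real $6\times6$ matrices $A_r,B_r$ of order $2^r$ that are topologically equivalent but not similar.*

A Lyapunov stable matrix splits as $\theta\cong\theta_{\rm s}\oplus\theta_{\rm per}\oplus\theta_{\rm irr}$. The first block is asymptotically stable, the second is orthogonal of finite order, and the third is orthogonal with no root of unity as an eigenvalue. The next lemma is essentially contained in [7]. We include a proof of the form we need.

**Lemma II.2 (Splitting).** *For $\theta,\theta'\in\Theta_n$ we have $\theta\overset t\sim\theta'$ if and only if $\theta_{\rm s}\overset t\sim\theta'_{\rm s}$, $\theta_{\rm per}\overset t\sim\theta'_{\rm per}$ and $\theta_{\rm irr}\cong\theta'_{\rm irr}$.*

*Proof.* Sufficiency follows by taking products of conjugacies. Conversely, let $\varphi$ be a conjugacy. Subtracting the fixed point $\varphi(0)$ of $\theta'$, we may assume $\varphi(0)=0$. Then $\varphi$ matches the subspaces of points attracted to $0$, of periodic points and of recurrent points. This gives the first two equivalences, and a conjugacy between $A=\theta_{\rm per}\oplus\theta_{\rm irr}$ and $B=\theta'_{\rm per}\oplus\theta'_{\rm irr}$.

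Let $G$ be the closure of $\{(A^k,B^k):k\in\mathbb Z\}$. This compact abelian group acts through each of its two components, and by continuity $\varphi$ intertwines the actions. By invariance of domain, each subgroup of $G$ has fixed spaces of equal dimension in the two actions.

Let $\Delta(\chi)$ be the difference of the multiplicities of a character $\chi$ in the two complexified actions. Then $\Delta$ has finite support, $\Delta(\bar\chi)=\Delta(\chi)$, and $\Delta(1)=0$. If $\chi$ has infinite order, the characters trivial on $\ker\chi$ are the powers of $\chi$. Comparing the fixed spaces of $\ker\chi$ gives $\sum_{j\ge1}\Delta(\chi^j)=0$.

If $\Delta(\chi)\neq0$, apply this identity to the highest power of $\chi$ at which $\Delta$ is nonzero to obtain a contradiction. So $\Delta$ vanishes on all characters of infinite order. As a character is determined by its value at $(A,B)$, this means $\theta_{\rm irr}\cong\theta'_{\rm irr}$. ∎

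Let $\omega(\theta)$ list, in increasing order, the distinct angles $\omega\in(0,\pi)$ for which $e^{i\omega}$ is an eigenvalue. The *type* of $\theta\in\Theta_n$ records the invariants of $\theta_{\rm s}$ from Theorem II.1(1), the multiplicities of $\pm1$, and the ordered multiplicities of these angles. There are finitely many types. On each type $\omega$ is continuous, since the spectrum is continuous and the marginal multiplicities are fixed. For $m\le5$, Theorem II.1 and Lemma II.2 give

$$\theta\overset t\sim\theta'\iff\theta,\theta'\text{ have the same type and }\omega(\theta)=\omega(\theta')\qquad(\theta,\theta'\in\Theta_m).\tag{3}$$

**Definition II.3 (Losses, estimators and tests).** A *topological loss* on $\Theta_m$ is a Borel pseudometric $\ell$ that vanishes exactly on equivalent pairs. A $\Theta_m$-valued estimator $\check\theta_T$ is *$\ell$-consistent* if $\ell(\check\theta_T,\theta)\to0$ in probability for every $\theta\in\Theta_m$. A *test* observes independent trajectories of $\theta$ and $\theta'$ up to time $T$ and accepts or rejects the claim $\theta\overset t\sim\theta'$. It is *consistent* if its error probability tends to zero at every pair. Randomization is allowed.

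For $m\le5$, set $\ell_*(\theta,\theta')=1$ if the types differ, and $\ell_*(\theta,\theta')=\|\omega(\theta)-\omega(\theta')\|_\infty/\pi$ otherwise. By (3) this is a topological loss. On $\Theta_0$ it is the zero-one misclassification loss of [1].

### B. Least squares with marginal modes

The following assumption is in force throughout. None of our procedures uses the laws of $x_0$ or $w_t$.

**Assumption II.4 (Noise).** *The $w_t$ are i.i.d. with a density, mean zero and covariance $S_w\succ0$, and $\mathbb Ee^{\alpha\|w_t\|^2}<\infty$ for some $\alpha>0$. The initial state is independent of the noise and has a finite second moment.*

Below, $c,C>0$ may change from line to line. They depend only on $n$, on the laws of $x_0$ and $w_0$, and on a bound for $\sup_k\|\theta^k\|$. Estimates of the next kind are standard [2]–[4], and the use of the characteristic polynomial goes back to Lai and Wei.

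**Lemma II.5 (Concentration).** *Let $\theta\in\Theta_n$ and $\Gamma_k=\sum_{i<k}\theta^iS_w(\theta^i)^{\mathsf T}$. For all integers $k,T\ge1$ and all $\lambda,u>0$,*

$$\mathbb P(V_T\not\succeq cT\,\Gamma_k)\le Ce^{-cT/k},\tag{4}$$

$$\mathbb P\big(V_T\succeq\lambda I,\ \|(\widehat\theta_T-\theta)V_T^{1/2}\|_F^2>u\big)\le C(1+T^2/\lambda)e^{-cu}.\tag{5}$$

*Proof.* For (4) we may assume $T\ge4nk$. Let $\sum_{j=0}^np_jz^j$ be the monic characteristic polynomial of $\theta^k$, so that $\sum_jp_j^2\le4^n$. By the Cayley–Hamilton theorem, $y_t=\sum_jp_jx_{t+jk}$ is a fixed linear function of $w_t,\dots,w_{t+nk-1}$. The last $k$ of these enter only through $x_{t+nk}$, so $\Sigma=\operatorname{Cov}(y_t)\succeq\Gamma_k$.

Write $z_t=\Sigma^{-1/2}y_t=\sum_iL_iw_{t+i}$. Then $\sum_i\|L_i\|_F^2\le n/\lambda_{\min}(S_w)$, and independence gives $\mathbb E\|z_t\|^4\le C$. Hence $\mathbb E[z_tz_t^{\mathsf T}1_{\|z_t\|\le b}]\succeq\frac34I$ for some $b\le C$.

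Put $q=\lfloor T/(nk)\rfloor-1\ge T/(2nk)$, and split the times $t<qnk$ into residue classes modulo $nk$. Each class contains $q$ independent copies of $z_0$. Apply Hoeffding's inequality to the entries of the truncated matrices. It shows that the sum of $z_tz_t^{\mathsf T}$ over one class dominates $\frac q2I$, except with probability $Ce^{-cq}$. By Markov's inequality, at least half of the classes have this property, except with probability $2Ce^{-cq}$. In that case

$$\tfrac T8\Gamma_k\preceq\sum_{t<qnk}y_ty_t^{\mathsf T}\preceq4^n(n+1)V_T,$$

where the last step is Cauchy–Schwarz. This proves (4).

Each noise coordinate $w_{t,i}$ is $R$-sub-Gaussian for some $R\le C$. The self-normalized inequality [15, Theorem 1] states that, with probability at least $1-e^{-s}$,

$$\Big\|(V_T+\lambda I)^{-1/2}\sum_{t<T}w_{t,i}x_t\Big\|^2\le R^2\big(\log\det(I+V_T/\lambda)+2s\big).$$

Since $\mathbb E\operatorname{tr}V_T\le CT^2$, we have $1+\operatorname{tr}V_T/\lambda\le e^s$ except with probability $C(1+T^2/\lambda)e^{-s}$. The log-determinant is then at most $ns$. If $V_T\succeq\lambda I$, then $V_T^{-1}\preceq2(V_T+\lambda I)^{-1}$. Summing over $i$ bounds the squared norm in (5) by $2n(n+2)R^2s$. Choosing $s$ to make this equal to $u$ proves (5). ∎

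Let $0<\varepsilon\le1$. Taking $k=1$, $\lambda=cT$ and $u=\lambda\varepsilon^2$ gives

$$\mathbb P(\|\widehat\theta_T-\theta\|_F>\varepsilon)\le CTe^{-c\varepsilon^2T}\qquad(\theta\in\Theta_n).\tag{6}$$

For orthogonal $\theta$ we have $\Gamma_k\succeq k\lambda_{\min}(S_w)I$. The choice $k=\lceil1/\varepsilon\rceil$, $\lambda=cT/\varepsilon$, $u=\lambda\varepsilon^2$ then improves the bound to $Ce^{-c\varepsilon T}$. Let $\widetilde\theta_T$ be an orthogonal matrix nearest to $\widehat\theta_T$ in Frobenius norm. The Hoffman–Wielandt inequality gives $d(\widetilde\theta_T,\theta)\le2\sqrt n\|\widehat\theta_T-\theta\|_F$. Therefore

$$\sup_{\theta\in\mathsf O(n)}\mathbb P\big(d(\widetilde\theta_T,\theta)>\varepsilon\big)\le Ce^{-c\varepsilon T}.\tag{7}$$

## III. Main results

Finitely many nonlinear similarities would do no harm, as a test could list them as exceptions. We show that they accumulate, and that along a suitable family of pairs they sit like the rationals in an interval.

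**Proposition III.1 (Accumulation of nonlinear similarities).** *There is a nonempty compact set $K\subset\mathsf O(6)^2$ without isolated points such that $|\operatorname{tr}A-\operatorname{tr}B|\ge1$ for all $(A,B)\in K$, and such that the topologically equivalent pairs form a countable dense subset of $K$.*

*Proof.* Bring the matrices of Theorem II.1(3) into block-diagonal form, with planar rotations and signs as blocks. Along a subsequence the block pattern is constant. All pairs $(A_r,B_r)$ then lie in one group $G\subset\mathsf O(6)^2$, which is a finite product of circles and groups of order two.

Let $H_r$ be the cyclic group generated by $(A_r,B_r)$, and let $\mu_r$ be its uniform measure. A conjugacy between two maps also conjugates their powers, so every pair in $H_r$ is equivalent. Set $f(A,B)=\operatorname{tr}A-\operatorname{tr}B$. Parseval's identity on $H_r$ gives

$$\int f^2\,d\mu_r=\sum_\zeta\big(\operatorname{mult}_{A_r}(\zeta)-\operatorname{mult}_{B_r}(\zeta)\big)^2\ge2,\tag{8}$$

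because the two lists of eigenvalue multiplicities differ and both sum to six.

Let $\Lambda_r$ be the group of characters of $G$ that are trivial on $H_r$. There are countably many characters. By a diagonal argument we may thus assume that each of them eventually belongs to $\Lambda_r$ or eventually does not. Those of the first kind form a group $\Lambda$. It is finitely generated, being a subgroup of the finitely generated character group of $G$. Hence $\Lambda\subset\Lambda_r$ for large $r$. The compact group

$$H=\{g\in G:\chi(g)=1\text{ for all }\chi\in\Lambda\}$$

therefore contains $H_r$ for large $r$. As $|H_r|=2^r$, the group $H$ is infinite, so it has no isolated points.

The Fourier transform of $\mu_r$ is the indicator of $\Lambda_r$. By Pontryagin duality, that of the Haar probability measure $\mu$ of $H$ is the indicator of $\Lambda$. Thus $\mu_r\to\mu$ weakly. Since $\mu$ has full support in $H$, equivalent pairs are dense in $H$. Moreover, (8) yields $\int f^2d\mu\ge2$.

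Let $K$ be the closure of the nonempty open subset $\{|f|>1\}$ of $H$. It has no isolated points, and equivalent pairs are dense in it. It remains to prove countability. Suppose that $(A,B)\in K$ is equivalent and has infinite order. By Lemma II.2, $A_{\rm irr}\cong B_{\rm irr}$, and the periodic parts are equivalent and have size at most four. Theorem II.1(2) then gives $A\cong B$, contradicting $|f|\ge1$. So every equivalent pair in $K$ has finite order, and $G$ has only countably many such elements. ∎

**Theorem III.2 (Six marginal modes).** *Let $6\le m\le n$. Fix any laws of $x_0$ and $w_0$ that satisfy Assumption II.4; they may be known.*

1. *No topological loss $\ell$ on $\Theta_m$ admits an $\ell$-consistent estimator.*
2. *For every test there is a pair in $\Theta_m^2$ at which $\limsup_T\mathbb P(\mathrm{error})\ge\frac12$.*
3. *If the error of a test tends to zero at all equivalent pairs, then $\limsup_T\mathbb P(\mathrm{error})=1$ at uncountably many inequivalent pairs with $d(\theta,\theta')\ge1$.*

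*Proof.* Embed $K$ in $\Theta_m^2$ by appending the block $\frac12I_{n-6}$ to both matrices. By Lemma II.2 this does not change which pairs are equivalent. Let $E\subset K$ be the set of equivalent pairs.

For fixed $T$, the law of the trajectory is continuous in $\theta$ in total variation. To see this, let $\eta(h)$ be the total variation distance between $w_0$ and $w_0+h$. The noise has a density, so $\eta(h)\to0$ as $h\to0$. Coupling step by step bounds the distance between the trajectory laws under $\theta$ and $\bar\theta$ by

$$\sum_{t<T}\mathbb E_\theta\,\eta\big((\bar\theta-\theta)x_t\big),$$

which tends to zero as $\bar\theta\to\theta$ by dominated convergence.

Consequently, the expectation $g_T$ of any $[0,1]$-valued statistic of the two trajectories is continuous on $K$. For each $b$,

$$\{\liminf_Tg_T\le b\}=\bigcap_{k\ge1}\bigcup_{T\ge k}\{g_T<b+1/k\}$$

is a countable intersection of open sets. If it contains $E$, these open sets are dense. So are the complements of the countably many points of $E$. Baire's theorem thus gives

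$$\liminf_Tg_T\le b\text{ on }E\ \Longrightarrow\ \liminf_Tg_T\le b\text{ at uncountably many points of }K\setminus E.\tag{9}$$

For claim 1, suppose that an $\ell$-consistent estimator exists. Apply it to both trajectories and put $g_T=\mathbb E\min\{1,\ell(\check\theta_T,\check\theta'_T)\}$. By the triangle inequality, $g_T\to\min\{1,\ell(\theta,\theta')\}$. This limit vanishes exactly on $E$, contradicting (9) with $b=0$.

For the other claims, let $g_T$ be the probability that the test rejects equivalence. Claim 3 is (9) with $b=0$. For claim 2, either $\liminf_Tg_T>\frac12$ at some equivalent pair, or (9) applies with $b=\frac12$. ∎

The number six cannot be lowered.

**Theorem III.3 (Five marginal modes).** *Let $m\le\min\{5,n\}$ and $1\ll a_T\ll T$. There are an estimator and a test such that, for all $\theta,\theta'\in\Theta_m$ and $\delta>0$,*

$$\frac1{a_T}\log\mathbb P_\theta\big(\ell_*(\check\theta_T,\theta)>\delta\big)\to-\infty,\qquad\frac1{a_T}\log\mathbb P_{\theta,\theta'}(\mathrm{error})\to-\infty.\tag{10}$$

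*Conversely, let $x_0=0$ and $w_t\sim\mathcal N(0,I)$. For any $\ell_*$-consistent estimator and any consistent test, the probabilities in (10) with $\delta=\frac12$ do not decay exponentially at $\theta=\theta'=0$.*

*Proof.* A matrix has a given type and given angles precisely if it is similar to a block-diagonal matrix of a prescribed form. This is a first-order condition on its entries and the cosines of the angles. By the Tarski–Seidenberg theorem and (3), each type is semialgebraic, and so is the set of equivalent pairs in $\Theta_m^2$.

Any finite semialgebraic partition can be refined into finitely many semialgebraic strata with the following property: a stratum that meets the closure of another stratum has smaller dimension than the latter [16, §9.1]. Refine the partition of $\Theta_m$ into types in this way, and put

$$\varepsilon_T=\big((a_T+\log T)/T\big)^{1/4}.$$

Among the strata that meet the closed Frobenius ball of radius $\varepsilon_T$ around $\widehat\theta_T$, choose one of least dimension. Let $\check\theta_T$ be a point of that stratum in the ball, or $0$ if the ball misses $\Theta_m$. The choice can be made semialgebraically, hence measurably.

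Fix $\theta$. For large $T$, every stratum within distance $2\varepsilon_T$ of $\theta$ has $\theta$ in its closure. Among these, the stratum containing $\theta$ is the unique one of least dimension. On the event $\|\widehat\theta_T-\theta\|_F\le\varepsilon_T$, the matrix $\check\theta_T$ therefore has the type of $\theta$ and lies within $2\varepsilon_T$ of it. By continuity of $\omega$, we get $\ell_*(\check\theta_T,\theta)\le\delta$ for large $T$. By (6), the event fails with probability at most

$$CT\exp\big(-c\sqrt{T(a_T+\log T)}\big).$$

This proves the first limit. For the second, stratify the partition of $\Theta_m^2$ into equivalent and inequivalent pairs. Use the product of the two balls, and report the status of the selected stratum.

For the converse, consider the event that the test rejects, or the event $\ell_*(\check\theta_T,0)>\frac12$. Let $p_T$ be its probability at $\theta=\theta'=0$. Its probability $q_T$ at $\theta=\eta I$, $\theta'=0$ tends to one for every $\eta\in(0,1)$. The data processing inequality for relative entropy gives

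$$q_T\log(1/p_T)-\log2\le\mathrm{KL}(\mathbb P_{\eta I}\|\mathbb P_0)\le\frac{nT\eta^2}{2(1-\eta^2)}.$$

Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. ∎

Theorem III.2 is asymptotic. The same threshold appears at finite $T$ on model classes that contain only finitely many spectra. For $N\ge2$, let $\mathcal M_N$ consist of the pairs in $\mathsf O(n)^2$ such that

- every eigenvalue is a root of unity of order at most $N$, and
- $\theta\overset t\sim\theta'$ or $d(\theta,\theta')\ge1$.

Thus a bifurcation needs to be detected only if it comes with a large change of the spectrum. Let $R_T(N)$ be the infimum over tests of the worst-case error probability on $\mathcal M_N$.

**Theorem III.4 (Minimax error exponent).** *Let $x_0=0$ and $w_t\sim\mathcal N(0,I)$. Put $\gamma=0$ if $n\le5$ and $\gamma=2$ if $n\ge6$. There are $c,C>0$ depending only on $n$ such that, for all $N\ge2$ and $T\ge1$,*

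$$\tfrac14e^{-CT/N^\gamma}\le R_T(N)\le Ce^{-cT/N^\gamma}.$$

*Proof.* We begin with the upper bounds. For $n\le5$, equivalent orthogonal matrices have equal spectra by (3). Reject if $d(\widetilde\theta_T,\widetilde\theta'_T)>\frac12$, and apply (7) with $\varepsilon=\frac15$.

For $n\ge6$, distinct roots of unity of order at most $N$ are at least $4/N^2$ apart. By (7) with $\varepsilon=N^{-2}$, rounding the estimated eigenvalues recovers both spectra, except with probability $Ce^{-cT/N^2}$. The spectra determine both matrices up to similarity, and hence the answer.

For the lower bounds, suppose that $(\theta_0,\theta')$ and $(\theta_1,\theta')$ lie in $\mathcal M_N$ and that exactly one of them is equivalent. Suppose also that $\|\theta_0-\theta_1\|_2\le2\varepsilon\le2$. Under $\bar\theta=(1-\varepsilon)\theta_0$ we have $\mathbb E\|x_t\|^2\le n/\varepsilon$. For $i=0,1$ it follows that

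$$\mathrm{KL}(\mathbb P_{\bar\theta}\|\mathbb P_{\theta_i})=\tfrac12\sum_{t<T}\mathbb E_{\bar\theta}\|(\bar\theta-\theta_i)x_t\|^2\le\tfrac92n\varepsilon T.$$

Under $(\bar\theta,\theta')$ a test gives one of its two answers with probability at least $\frac12$. That answer is wrong for one of the two pairs. By data processing, its probability $p$ at that pair satisfies $\frac12\log(1/p)-\log2\le\frac92n\varepsilon T$. Hence

$$R_T(N)\ge\tfrac14e^{-9n\varepsilon T}.\tag{11}$$

The pairs $(I,I)$ and $(-I,I)$, with $\varepsilon=1$, settle the cases $n\le5$ and $N<2^{12}$.

Now let $n\ge6$ and $2^r\le N<2^{r+1}$ with $r\ge12$. Take $A_r,B_r$ in orthogonal block form. Since $f^2\le144$, inequality (8), which holds for every $r$, shows that $f^2>\frac32$ on at least a fraction $1/288$ of $H_r$. So there is an exponent $j$ not divisible by $512$ such that $A=A_r^j$ and $B=B_r^j$ satisfy

$$A\overset t\sim B,\qquad|\operatorname{tr}A-\operatorname{tr}B|>1.2.$$

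The order $M$ of $A$ is a power of two with $M\ge2^{r-8}\ge\max\{16,N/512\}$. Thus $A$ has a rotation block with angle $2\pi a/M$ for some odd $a$.

The congruences $aq\equiv\pm1\pmod M$ have two odd solutions in $(0,M)$, which sum to $M$. Take the larger one, $q>M/2$, and write $aq-bM=\pm1$. Let $A'$ arise from $A$ by changing the angle of this block to $2\pi b/q$. Then

$$\|A'-A\|_2\le4\pi/M^2,\qquad|\operatorname{tr}A'-\operatorname{tr}B|\ge1.2-8\pi/M^2\ge1.$$

The new eigenvalues have odd order $q\in(1,N)$. Hence $(A')^{2^r}\ne I=B^{2^r}$, so $A'$ and $B$ are not equivalent. All of this remains true after appending $I_{n-6}$. Applying (11) with $\varepsilon=2\pi/M^2\le C/N^2$ completes the proof. ∎

For $\delta\le\frac18$, reaching error probability $\delta$ on $\mathcal M_N$ thus takes of the order of $\log(1/\delta)$ observations in dimension five, and $N^2\log(1/\delta)$ in dimension six.

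### A. Implications of Theorems III.2–III.4

*1) Size of the exceptional set.* Theorem III.2 rules out consistency *everywhere*. For orthogonal systems, the failures of a test can be confined to arithmetically exceptional frequencies. Recall that a real $\alpha$ is not a Liouville number precisely if there are $\kappa,k>0$ with $|\alpha-p/q|\ge\kappa q^{-k}$ for all rationals $p/q\ne\alpha$.

**Proposition III.5 (Liouville angles).** *For every $n$ there is a test with error probability $O(e^{-c\sqrt T})$ at each pair in $\mathsf O(n)^2$ that is equivalent or has no eigenvalue $e^{2\pi i\alpha}$ with $\alpha$ Liouville. The implied constant depends on the pair.*

*Proof.* Let $\mathcal E_N$ consist of the orthogonal pairs $(P\oplus Q,P'\oplus Q)$ in which $P\overset t\sim P'$ have order at most $N$. Blocks may be empty. Accept if some pair in $\mathcal E_{\log T}$ is within $d$-distance $T^{-1/2}$ of $(\widetilde\theta_T,\widetilde\theta_T')$ in both components. By (7), we may assume that both estimates are within $T^{-1/2}$ of the truth.

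By Lemma II.2, an equivalent pair is similar to a pair in some $\mathcal E_N$, so it is accepted for large $T$.

Conversely, suppose that a pair without Liouville angles is accepted. Then $\theta$ and $\theta'$ are within $2T^{-1/2}$ of some $P\oplus Q$ and $P'\oplus Q$. Since $T^{-1/2}=o((\log T)^{-k})$ for every $k$, for large $T$ the eigenvalues matched to those of $P$ and $P'$ equal them. Thus $\theta\cong P\oplus Q_1$ and $\theta'\cong P'\oplus Q_2$, with $d(Q_1,Q_2)\le4T^{-1/2}$. For large $T$ this is below every gap between distinct eigenvalues of $\theta\oplus\theta'$. Hence $Q_1\cong Q_2$ and $\theta\overset t\sim\theta'$. ∎

This test, like the rounding test in Theorem III.4, consults the list of equivalences among matrices of bounded order. We make no claim about its computational cost.

*2) A finer relation is easier to test.* Linear similarity is semialgebraic in every dimension. The proof of Theorem III.3 therefore gives a consistent test of $\theta\cong\theta'$ on all of $\Theta_n$. With six marginal modes, passing from linear to topological equivalence turns a solvable testing problem into an unsolvable one.

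*3) Removing interconnections does not help.* Decoupling subsystems is recommended in [1] as a way to speed up identification. The matrices in $K$ are already decoupled into known blocks of size at most two, and the class of each block can be estimated by Theorem III.3. The obstruction arises because a conjugacy may mix the blocks.

## IV. Example

We illustrate the estimator of Theorem III.3 for $n=m=1$. The set $\Theta_1=[-1,1]$ has the five classes

$$\{-1\},\quad(-1,0),\quad\{0\},\quad(0,1),\quad\{1\},$$

which also serve as strata. Only the two open intervals are covered by [1]. The projected estimator used there is always asymptotically stable, so it is never equivalent to $\theta=\pm1$.

Take $a_T=\sqrt T$, so that $\varepsilon_T\sim T^{-1/8}$. Our estimator moves $\widehat\theta_T$ to $-1$, $0$ or $1$ if it lies within $\varepsilon_T$ of that point, and may leave other values in $(-1,1)$ unchanged. For each $\theta\in[-1,1]$ and all large $T$, it returns the exact class with probability at least $1-CTe^{-cT^{3/4}}$.
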